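# Incompressibility Characterizes Recurrence in Harmonic Games: Beyond Exponential Weights and Regularized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legacci, Mertikopoulos and Pradelski proved that a finite game is uniformly harmonic if and only if the exponential weights (EW) dynamics are incompressible in the Shahshahani metric, and deduced that EW is Poincaré recurrent in such games. Recurrence has since been extended to follow-the-regularized-leader (FTRL) and to weighted harmonic games. We determine which smooth, uncoupled, memoryless learning rules have these properties, allowing rules that are nonlinear in the payoffs. The answer is a divergence identity that we call the *Gibbs condition*. For given weights, and under a substitution assumption satisfied by imitation dynamics, it is equivalent to recurrence in all harmonic games in which additional EW players may take part. It is also equivalent to the existence of finite volumes for which "harmonic" and "incompressible" coincide. The condition holds for every smooth, steep FTRL rule, and also for rules that incur linear regret. When the weights are arbitrary, only FTRL remains: a family of rules containing EW is recurrent in all harmonic games if and only if each of its members is an FTRL rule.

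## 1. Introduction

The outcome of learning in a game depends both on the players' incentives and on the rules by which they adapt. No uncoupled rule leads to Nash equilibrium in every game [13], so predictions have to be made one class of games at a time. In potential games, the choice of rule matters little, because any motion toward better payoffs increases the potential.

At the opposite extreme lie the *harmonic games* of Candogan et al. [7] and their weighted versions [1], in which the players' interests conflict. Legacci, Mertikopoulos and Pradelski [16] gave these games a geometric meaning. They showed that a game is harmonic with uniform weights exactly when the EW dynamics preserve the Shahshahani volume. Since this volume is finite, almost every trajectory keeps returning to the vicinity of its initial state.

Legacci, Mertikopoulos, Papadimitriou, Piliouras and Pradelski [17] then proved recurrence for FTRL and arbitrary weights. Their proof uses two special features of FTRL, namely its score variables and a conserved energy. They point out that the incompressibility approach does not seem to extend to other regularizers or weights [17, footnote 1]. Neither paper addresses rules outside FTRL, which leaves the following question:

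*Which learning rules are recurrent in harmonic games, and is incompressibility always the reason?*

### Our contributions

We study rules of the form $\dot x_i=R_i(x_i,v_i)$, where $x_i$ is the player's mixed strategy and $v_i$ is their payoff vector. We assume no linearity, no score variables and no regret bound. Our results are as follows.

1. *The equivalence between harmonic and incompressible games extends to all Gibbs rules*, together with the associated decomposition of games (Theorem 1). This covers every smooth, steep regularizer and all weights.
2. *The Gibbs condition is necessary and sufficient for recurrence* (Theorem 2). Sufficiency requires an integrability property, which we verify for FTRL and for all rules with a substitution property. It yields recurrence for rules outside FTRL, for which no conserved energy is available (Example 1). Necessity is our main result: if the condition fails, there is a finite harmonic game, with additional EW players, in which a set of positive measure is not recurrent.
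3. *Recurrence for all weights characterizes FTRL* (Theorem 3).

The difficulty with necessity is that payoffs in finite games are multilinear, while the rule is an arbitrary smooth map. Moreover, one escaping orbit does not contradict Poincaré recurrence. We overcome both obstacles by assembling EW players into a feedback controller inside a harmonic game. The controller traps a set of positive measure, either in a sink or inside a KAM torus, in a way that is incompatible with recurrence.

### Related work

The closest results are those of [16, 17], which build on the zero-sum theory of [19, 21]. Boone and Piliouras [6] give necessary and sufficient conditions on the *game* for recurrence of the replicator dynamics, whereas our conditions concern the *rule*. More recent work on harmonic games treats noise [8] and discrete-time optimistic methods [15].

Cheung and Piliouras [10] connect recurrence of FTRL with losslessness in the sense of Willems [23]. Converse passivity theorems for *stability* in contractive games appear in [2, 18]. We know of no earlier converse of this kind for recurrence, and Example 1 shows that losslessness is not necessary for it.

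Several ideas come from other fields. For linear rules, the Gibbs condition says that the response matrix is proportional to a Stein kernel, and Proposition 1 is the computation behind Fathi's moment-map kernels [12]. Theorem 2 is modeled on the thermodynamic principle that completely passive states are Gibbs states [22]. Our controller uses Lie brackets as in geometric control [14], and shears as in Andersén's work on volume-preserving maps [3]. A different simulation of dynamics by matrix games is given in [4].

## 2. Preliminaries

### 2.1. Finite games

A finite game has players $i\in\mathcal N$, action sets $\mathcal A_i$ with $|\mathcal A_i|\ge2$, and payoff functions $u_i$, extended multilinearly to mixed strategies. We write $\mathcal X_i^\circ$ for the open simplex over $\mathcal A_i$ and $\mathcal Z_i$ for its tangent space, and we set $\mathcal X^\circ=\prod_i\mathcal X_i^\circ$. Divergences and densities refer to Lebesgue measure on these sets, and "smooth" means $C^\infty$.

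Only payoff differences will matter. We therefore regard the payoff field
$$v_i(x)=(u_i(a;x_{-i}))_{a\in\mathcal A_i}$$
as an element of $\mathcal V_i=\mathbb R^{\mathcal A_i}/\mathbb R\mathbf 1=\mathcal Z_i^*$. Games with the same payoff fields are *strategically equivalent*. A family $(v_i)$ comes from a game if and only if each $v_i$ is independent of $x_i$ and affine in each other player's strategy. The game is *potential* if $v=d\phi$ for a multi-affine function $\phi$.

### 2.2. Harmonic games

Fix weights $\mu_{ia}>0$, with masses $m_i=\sum_a\mu_{ia}$ and centers $q_i=\mu_i/m_i$. Following [1, 17], a game is *$\mu$-harmonic* if
$$\sum_i\sum_{b\in\mathcal A_i}\mu_{ib}\,[u_i(a)-u_i(b;a_{-i})]=0$$
for every pure profile $a$. It is *harmonic* if this holds for some $\mu$. The setting of [7, 16] is the uniform case $\mu\equiv1$.

For $v\in\mathcal V=\prod_i\mathcal V_i$, let
$$\omega(x,v)=\sum_i m_i\langle v_i,x_i-q_i\rangle .$$
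By multilinearity, a game is $\mu$-harmonic if and only if
$$\omega(x,v(x))=0\qquad\text{for all }x\in\mathcal X^\circ. \tag{HG}$$

## 3. Learning via general payoff-based rules

We omit the player index when discussing a single player.

**Definition 1.** A *learning rule* is a smooth map $R\colon\mathcal X^\circ\times\mathcal V\to\mathcal Z$ such that:

- **(R1)** $R(x,0)=0$, and the *response matrix* $G(x)=D_vR(x,0)$ satisfies $\langle v,G(x)v\rangle>0$ for $v\ne0$.
- **(R2)** For every bounded measurable $v(\cdot)$, the solutions of $\dot x=R(x,v(t))$ exist in $\mathcal X^\circ$ for all $t\in\mathbb R$.

Thus an indifferent player stays put, small incentives are followed, and no action becomes extinct in finite time. A game and a profile of rules generate the complete flow
$$\dot x_i=R_i(x_i,v_i(x)). \tag{LD}$$
A state $x(0)$ is *recurrent* if $x(t_n)\to x(0)$ for some $t_n\uparrow\infty$. The dynamics are *Poincaré recurrent* if almost every state is recurrent.

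Three families of rules will be relevant.

- *Riemannian rules* [20] have $R(x,v)=G(x)v$ with $G$ symmetric. They perform gradient ascent in the metric $G^{-1}$.
- *FTRL rules* have the form $\dot y=v$ with $y=\nabla h(x)$. Throughout, $h$ is smooth on $\mathcal X^\circ$, has positive-definite Hessian, and is steep in the sense that $\nabla h$ maps $\mathcal X^\circ$ onto $\mathcal V$. The choice $h(x)=\sum_ax_a\log x_a$ gives EW.
- *Pairwise imitation rules* have $\dot x_a=x_a\sum_bx_b\,\varphi_{ab}(x,v_a-v_b)$. Here $\varphi_{ab}(x,t)=-\varphi_{ba}(x,-t)$ is smooth up to the boundary of the simplex, vanishes at $t=0$, and has $\partial_t\varphi_{ab}>0$.

The matrix $G_{ab}(x)=\partial R_a/\partial v_b(x,0)$ has zero row and column sums. We say that $R$ has the *substitution property* if, for some constant $C$,
$$G_{ab}(x)\le0\quad(a\ne b),\qquad G_{aa}(x)\le Cx_a. \tag{Sub}$$
All pairwise imitation rules, including EW, have this property. We use it only to show that certain volumes are finite.

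## 4. The geometry of learning rules

### 4.1. Incompressibility and the Gibbs condition

A general rule comes with no metric, so we measure volume with a density. A game is *incompressible relative to* a smooth density $\rho>0$ if the field $Y$ of (LD) satisfies $\operatorname{div}(\rho Y)=0$.

**Definition 2.** A profile of rules is *$\mu$-Gibbs* if there are a number $\beta>0$ and smooth functions $\rho_i>0$ on $\mathcal X_i^\circ$ such that
$$\operatorname{div}_{x_i}\big(\rho_i(x_i)R_i(x_i,v_i)\big)=-\beta m_i\,\rho_i(x_i)\,\langle v_i,x_i-q_i\rangle \tag{Gibbs}$$
for all $i$, $x_i\in\mathcal X_i^\circ$ and $v_i\in\mathcal V_i$. We call $\rho=\prod_i\rho_i$ a *Gibbs density*.

The condition does not involve any game. The parameter $\beta$ acts as an inverse temperature, and it must be the same for all players. The next two propositions are proved in Appendix B.

**Proposition 1.** *An FTRL rule satisfies (Gibbs) with an integrable density, for all weights and every $\beta>0$.*

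For EW, this density is $\prod_ax_a^{\beta\mu_a-1}$. The Shahshahani volume of [16] is the case $\mu\equiv1$, $\beta=1/2$.

**Proposition 2.** *If a rule satisfies (Sub) and (Gibbs), its density is integrable.*

### 4.2. Gibbs rules beyond regularized learning

**Example 1.** Take three actions with uniform weights. EW satisfies (Gibbs) with $\beta=1$ and $\rho=1$. Choose affine coordinates $(\zeta_1,\zeta_2)$ centered at an interior point, such that $G^{\rm EW}(0)=I$ and $q=(-c,0)$ with $c>0$. Express payoffs in the dual coordinates. Let $\psi$ be smooth, compactly supported in the open simplex, and equal to $\zeta_2^3/6$ near $0$. Set $R(x,v)=G(x)v$, where
$$G=G^{\rm EW}+\varepsilon\begin{pmatrix}\partial_{22}\psi&-\partial_{12}\psi\\-\partial_{12}\psi&\partial_{11}\psi\end{pmatrix}.$$
For small $\varepsilon>0$, this is a Riemannian rule satisfying (Sub). The added matrix has divergence-free columns, so (Gibbs) still holds with $\beta=1$ and $\rho=1$.

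Consider the one-form $\vartheta=\langle G^{-1}d\zeta,\zeta-q\rangle$. Its EW counterpart $\vartheta^{\rm EW}=-d\sum_aq_a\log x_a$ is closed, and
$$\vartheta=\vartheta^{\rm EW}-\varepsilon c\,\zeta_2\,d\zeta_1+O(|\zeta|^2).$$
Hence $d\vartheta(0)\neq0$, and some closed curve $\gamma$ has $\oint_\gamma\vartheta<0$. Under the periodic payoffs $v=G^{-1}\dot\gamma$, the player follows $\gamma$ and loses $-\oint_\gamma\vartheta$ per period relative to the fixed strategy $q$.

The rule thus incurs linear regret. It is not an FTRL rule, since $\vartheta$ is exact for all such rules by (B.1) below. ◇

## 5. Analysis and results

### 5.1. A geometric decomposition for all Gibbs rules

Our first result extends Theorems 1 and 2 of [16]. It is proved in Appendix B.

**Theorem 1.** *Let the players' rules be $\mu$-Gibbs with density $\rho$. Then a game is $\mu$-harmonic if and only if it is incompressible relative to $\rho$.*

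*Every game is the sum of a potential game and an incompressible game. The summands are unique up to strategic equivalence and do not depend on the rules. For Riemannian rules, the field of (LD) splits accordingly as $\operatorname{grad}\phi+B$ with $\operatorname{div}(\rho B)=0$.*

By Proposition 1, this applies to all FTRL rules and all weights. Gradients are taken in the Hessian metric of the regularizer, while volume is measured with the Gibbs density. Separating the two is what removes the obstacle noted in [17].

### 5.2. Necessary and sufficient conditions for recurrence

In very small games, recurrence can be an accident of dimension (see Remark 1). To exclude such accidents, we allow further players to join.

**Definition 3.** An *auxiliary player* has two actions, has weights $(1,1)$, and follows EW. A *harmonic extension* is a game among the players of $\mathcal N$ and finitely many auxiliary players, possibly none, that is harmonic for the combined weights. A profile $(R_i)_{i\in\mathcal N}$ is *completely $\mu$-recurrent* if the dynamics are Poincaré recurrent in every harmonic extension.

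For $\mu\equiv1$, all harmonic extensions are harmonic in the original sense of [7, 16]. We can now state our main result.

**Theorem 2.** *Fix weights $\mu$ and a profile of learning rules satisfying (Sub). The following are equivalent.*

- *(a) The profile is completely $\mu$-recurrent.*
- *(b) The profile is $\mu$-Gibbs.*
- *(c) For every number of auxiliary players, there is a smooth, positive, integrable density relative to which the incompressible games are exactly the harmonic extensions.*

*Without (Sub), the implications (c) ⇒ (a) ⇒ (b) remain true, and (b) ⇒ (c) holds whenever the Gibbs density is integrable.*

Incompressibility, which [16] used as a sufficient condition for one rule, is therefore the only way to obtain complete recurrence. The proof occupies Appendices C and D.

Theorem 2 also gives new recurrence results. For instance, every uniform harmonic game is Poincaré recurrent when some players use the rule of Example 1 and the others use arbitrary FTRL rules. This cannot be obtained from a conserved energy: in some of these games, no continuous constant of motion has compact sublevel sets (Remark D.1).

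The Gibbs condition also accounts for the constant of motion found in [16]. If (Gibbs) holds for two values of $\beta$, both densities are invariant in every $\mu$-harmonic game, so their ratio is conserved. FTRL rules admit all values of $\beta$, whereas recurrence needs only one.

Our last result shows what happens when the weights may vary.

**Theorem 3.** *Let $\mathcal R$ be a family of learning rules that contains two-action EW. The following are equivalent.*

- *(a) The dynamics (LD) are Poincaré recurrent in every harmonic game, for every assignment of rules from $\mathcal R$ to the players.*
- *(b) Every rule in $\mathcal R$ is an FTRL rule.*

The implication (b) ⇒ (a) is essentially [17, Theorem 2]. The converse is new, and it does not require (Sub). In particular, recurrence alone forces a rule to be linear in the payoffs and to come from a regularizer.

**Remark 1.** Auxiliary players cannot be omitted from Theorem 2(a). Let two players with two actions each follow $\dot y=\tanh g$, where $y$ is the log-odds and $g$ is the payoff difference. In a uniform harmonic game, $g_1=k\tanh(y_2/2)$ and $g_2=-k\tanh(y_1/2)$ for some $k$. For $k\neq0$, the dynamics are Hamiltonian with closed level curves, so every state is recurrent. However, (Gibbs) would require $(\log\rho)'(y)\tanh g=-\beta g\tanh(y/2)$ for all $g$, which is impossible. ◇

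## 6. Concluding remarks

For fixed weights, recurrence in harmonic games is governed by the Gibbs condition and is compatible with linear regret. For arbitrary weights, it singles out FTRL.

Our results concern smooth, memoryless rules that remain in the interior of the simplex. Non-steep regularizers, which [17] covers, fall outside this framework, as do rules with internal states. We leave their classification open. We also do not know whether the Gibbs density of a completely recurrent profile can always be chosen integrable when (Sub) fails.

## Appendix A. Basic facts from dynamical systems

**Fact A.1 (Liouville, Poincaré; see [5]).** The flow of a possibly time-dependent field $Y$ with $\operatorname{div}(\rho Y)=0$ preserves $\rho\,dx$. If $Y$ is autonomous and complete, and $\rho>0$ is integrable, then almost every point is recurrent.

**Fact A.2 (Product formulas; cf. [11]).** Suppose that $K_\varepsilon=\mathrm{id}+\varepsilon Z+O(\varepsilon^{3/2})$, with all derivatives, on compact sets. Then, for $t>0$, the iterates $(K_{t/n})^n$ converge to the time-$t$ map $e^{tZ}$, with all derivatives, on compact subsets of its domain.

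This is the convergence of Euler's scheme, applied to the maps induced on jets. It applies to $e^{\varepsilon Z_1}e^{\varepsilon Z_2}$ with $Z=Z_1+Z_2$. It also applies to the group commutator of $e^{\sqrt\varepsilon Z_1}$ and $e^{\sqrt\varepsilon Z_2}$, with $Z=[Z_1,Z_2]$.

**Fact A.3 (Invariant tori of codimension one).** Let $\Omega\colon[-r_0,r_0]\to\mathbb R^k$ be smooth with $\det(\Omega',\dots,\Omega^{(k)})\neq0$ everywhere, and let $\Lambda(\theta,r)=(\theta+\Omega(r),r)$. Let $F\colon\mathbb T^k\times[-r_0,r_0]\to\mathbb T^k\times\mathbb R$ be a smooth embedding that preserves $d\theta\,dr$. Suppose that every embedded torus homotopic to $\mathbb T^k\times\{0\}$ meets its image. If $F$ is sufficiently $C^\infty$-close to $\Lambda$, then it leaves invariant the graph of a $C^1$ function $\mathbb T^k\to(-r_0,r_0)$.

This is the KAM theorem of Cheng and Sun [9], Xia [24] and Herman. For Herman's version in the smooth category, see [25].

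## Appendix B. Proofs on Gibbs rules

**Proof of Proposition 1.** The map $y=\nabla h(x)$ is a diffeomorphism from $\mathcal X^\circ$ onto $\mathcal V$. Let $H(y)=\sup_{x'}\{\langle y,x'-q\rangle-h(x')\}$. The supremum is attained at $x'=x$, so
$$\nabla H(y)=x-q. \tag{B.1}$$
In the coordinates $y$, the field $R(\cdot,v)$ is the constant $v$. Its divergence relative to the measure $e^{-\beta mH(y)}dy$ is therefore $-\beta m\langle v,x-q\rangle$. This is (Gibbs) for the image of that measure on $\mathcal X^\circ$.

Restricting $x'$ to a small closed ball around $q$ gives $H(y)\ge c|y|-C$ with $c>0$. Hence the measure is finite. ∎

**Proof of Proposition 2.** Differentiating (Gibbs) at $v=0$ gives
$$\operatorname{div}(\rho Gv)=-\beta m\rho\langle v,x-q\rangle$$
for constant $v$. For $\varepsilon\in(0,1)$, put $\pi_a(x)=x_a^{-\varepsilon}/\sum_bx_b^{-\varepsilon}$ and $Y=-G\pi$. The product rule gives
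$$\rho^{-1}\operatorname{div}(\rho Y)=\beta m\langle\pi,x-q\rangle-\sum_{a,b}G_{ab}\,\partial_a\pi_b .$$
We have $|\partial_a\pi_b|\le\varepsilon/x_a$, and (Sub) gives $\sum_b|G_{ab}|=2G_{aa}\le2Cx_a$. The last sum is thus at most $2C|\mathcal A|\varepsilon$ in absolute value. Also,
$$\langle\pi,q\rangle\ge\min_aq_a,\qquad\langle\pi,x\rangle\le|\mathcal A|(\min_ax_a)^\varepsilon .$$
Let $K_t=\{x:\min_ax_a\ge t\}$. Choosing first $\varepsilon$ and then $t_0$ small, we obtain $\operatorname{div}(\rho Y)\le-c\rho$ outside $K_{t_0}$, for some $c>0$.

On the facet $x_a=t$ of $K_t$, the coordinate $\pi_a$ is maximal. Hence
$$Y_a=\sum_{b\ne a}G_{ab}(\pi_a-\pi_b)\le0,$$
so $Y$ points weakly outward. For $t<t_0$, the divergence theorem yields
$$0\le\int_{K_t}\operatorname{div}(\rho Y)\le\int_{K_{t_0}}\operatorname{div}(\rho Y)-c\int_{K_t\setminus K_{t_0}}\rho .$$
Letting $t\downarrow0$ proves integrability. ∎

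**Proof of Theorem 1.** Since $v_i(x)$ does not depend on $x_i$, the field $Y$ of (LD) satisfies
$$\operatorname{div}(\rho Y)=-\beta\rho\,\omega(x,v(x)).$$
Together with (HG), this proves the first claim.

For a multi-affine function $\phi$, let $\mathcal L\phi=\omega(x,d\phi(x))$. Use the variables $x_i-q_i$. The operator $\mathcal L$ multiplies a monomial involving the set of players $I$ by $\sum_{i\in I}m_i$. The function $\omega(x,v(x))$ is multi-affine and vanishes at $q$. It therefore equals $\mathcal L\phi$ for a multi-affine $\phi$, unique up to a constant.

Thus $v=d\phi+(v-d\phi)$ is the unique splitting into a potential field and a $\mu$-harmonic field, as in [1, 7]. For Riemannian rules, applying $G$ to this identity gives the last claim. ∎

## Appendix C. Harmonic games as feedback controllers

Fix weights and a profile of rules, without assuming (Sub). We treat the profile as one system $\dot x=R(x,v)$ on $\mathcal X^\circ$, of dimension $d$. Its response matrix $G$ is invertible by (R1). Put $j(x,v)=\operatorname{div}_xR(x,v)$, and fix a base point $x^\circ$.

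A *loop* is a piecewise continuous control $v\colon[0,T]\to\mathcal V$ whose trajectory from $x^\circ$ ends at $x^\circ$. Its *expansion* and its *work* are
$$J=\int_0^Tj(x,v)\,dt,\qquad W=\int_0^T\omega(x,v)\,dt .$$
Both are additive under concatenation.

### C.1. Programs

Let $M=\mathcal X^\circ\times\mathbb R^2$, with points $p=(x,y_1,y_2)$. Put $D=d+2$ and $p^\circ=(x^\circ,0,0)$.

A *program* consists of a duration $T$ and functions $w(t,y)\in\mathcal V$ and $g_1(t,p),g_2(t,p)\in\mathbb R$. These are piecewise continuous in $t$ with values in the smooth functions. We require that $g_k$ be affine in $x$ and independent of $y_k$. The program generates the following system on $M\times\mathbb R$:
$$\dot x=R(x,w),\qquad\dot y_k=g_k,\qquad\dot W=\omega(x,w). \tag{C.1}$$
Its time-$T$ map has the form $(p,W)\mapsto(\Psi(p),W+W_\Psi(p))$.

A smooth map of this form, defined for $p$ in an open set, is *attainable* if it is a $C^\infty$ limit of maps of programs on each compact subset. Attainable maps are closed under composition and under locally uniform $C^\infty$ limits.

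Choose a basis $c_1,\dots,c_d$ of $\mathcal V$. Write $\partial_k=\partial/\partial y_k$, and define
$$X_0=\partial_1,\qquad X_\alpha=G(x)c_\alpha\cdot\partial_x+\omega(x,c_\alpha)\,\partial_W\quad(1\le\alpha\le d),\qquad X_{d+1}=\partial_2 .$$
These fields project to a frame of $M$, and each commutes with $\partial_1$. We call a field $\sum_\alpha f_\alpha X_\alpha$, with $f_\alpha\in C^\infty(M)$, *admissible* if $\sum_\alpha X_\alpha f_\alpha=0$.

**Lemma C.1.** *The time-$t$ maps of an admissible field are attainable.*

*Proof.* Let $\mathfrak L$ be the set of fields with coefficients independent of $W$ whose time-$t$ maps are attainable for all $t\in\mathbb R$. This set is closed in the $C^\infty$ topology, and it is a Lie algebra by Fact A.2.

Programs with $w=0$ show that $g\,\partial_k\in\mathfrak L$ if $g$ is affine in $x$ and independent of $y_k$. Next, run the program $w=\pm\varepsilon g(y)c_\alpha$, $g_1=g_2=0$, for time $|t|/\varepsilon$ and let $\varepsilon\to0$. This shows that $g(y)X_\alpha\in\mathfrak L$ for $1\le\alpha\le d$.

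If $f(x)$ is a polynomial, $\ell(x)$ is affine and $b$ is smooth, then
$$[f\,\partial_2,\ \ell\,b(y_2)\,\partial_1]=f\ell\,b'(y_2)\,\partial_1 .$$
The same identity holds with the indices exchanged. By induction on the degree and density of polynomials, $f\partial_k\in\mathfrak L$ for every smooth $f$ independent of $y_k$.

For $\alpha\ge1$ and $F\in C^\infty(M)$, let
$$Z_{F,\alpha}=(\partial_1F)X_\alpha-(X_\alpha F)\,\partial_1 .$$
If $\partial_1f=0$ and $X_\alpha g=0$, then $[f\partial_1,gX_\alpha]=Z_{fg,\alpha}$. For $\alpha\le d$, take $f=f(x)$ and $g=g(y)$. For $\alpha=d+1$, take $f=f(x,y_2)$ and $g=g(y_1)$. In both cases, sums of the products $fg$ are dense in $C^\infty(M)$. Hence every $Z_{F,\alpha}$ lies in $\mathfrak L$.

Finally, let $\sum_\alpha f_\alpha X_\alpha$ be admissible, and let $F_\alpha$ be a primitive of $f_\alpha$ in $y_1$. Then
$$\sum_{\alpha\ge0}f_\alpha X_\alpha-\sum_{\alpha\ge1}Z_{F_\alpha,\alpha}=\Big(f_0+\sum_{\alpha\ge1}X_\alpha F_\alpha\Big)\partial_1 .$$
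By admissibility, the coefficient on the right is independent of $y_1$. So the right-hand side also lies in $\mathfrak L$. ∎

**Lemma C.2.** *For every loop with expansion $J$ and work $W$, there is an attainable map near $p^\circ$ such that*
$$\Psi(p^\circ)=p^\circ,\qquad D\Psi(p^\circ)=e^{J/D}I,\qquad W_\Psi(p^\circ)=W .$$

*Proof.* The loop is itself a program, with $g_1=g_2=0$. Its map fixes $p^\circ$, where it has work $W$ and Jacobian determinant $e^J$. The group $SL_D(\mathbb R)$ is generated by exponentials of traceless matrices. By Lemma C.1, it therefore suffices to find, for each traceless $A$, an admissible field that vanishes at $p^\circ$ and whose projection to $M$ has linear part $A$. The flow of such a field fixes $p^\circ$ and does no work there.

Let $f_\alpha$ be the coefficients of the field $A(p-p^\circ)$ in the projected frame. They all vanish at $p^\circ$, so the function $\kappa=\sum_\alpha X_\alpha f_\alpha$ satisfies $\kappa(p^\circ)=\operatorname{tr}A=0$. Replace $f_0$ by
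$$f_0-\int_0^{y_1}\kappa(x,s,y_2)\,ds .$$
This makes the field admissible and changes it by $O(|p-p^\circ|^2)$. ∎

### C.2. Running a program in a harmonic game

Describe an auxiliary player by their log-odds $y$, so that $\dot y=g$, where $g$ is their payoff difference. The quantity $\sigma(y)=\tanh(y/2)$ is an affine coordinate on their simplex, and their contribution to (HG) is $g\,\sigma(y)$. Let $e(y)=2\log\cosh(y/2)$, so that $e'=\sigma$.

**Lemma C.3.** *Let $(\Psi,W_\Psi)$ be attainable, let $K$ be a compact subset of its domain, and let $\mathcal U$ be a $C^\infty$ neighborhood of $(\Psi,W_\Psi)$ on $K$. There exist a harmonic extension with state coordinates $(\xi,p,z)$, a smooth function $E=e(z)+b(\xi,y)$, and a nonempty bounded open set $\Xi$ with the following properties.*

1. *We have $\dot E=-\omega(x,v)$, where $v$ is the payoff field of the original players.*
2. *The variable $\xi$ evolves autonomously, and each $\xi\in\Xi$ is periodic with least period $\tau(\xi)>0$. We write $F_\xi(p,z)=(p',z')$ for the time-$\tau(\xi)$ map.*
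3. *For each $\xi\in\Xi$, there is a program with map $(\Psi_\xi,W_\xi)\in\mathcal U$ such that, as $z\to+\infty$,*
$$p'=\Psi_\xi(p)+O(e^{-z}),\qquad E'=E-W_\xi(p)+O(e^{-z}),\qquad z'=z+O(1), \tag{C.2}$$
*uniformly in $p\in K$ and $\xi\in\Xi$.*
4. *If $\operatorname{div}_x(\rho R)\equiv0$, then $\Psi_\xi$ preserves $\rho\,dx\,dy$ and $F_\xi$ preserves $\rho\,dx\,dy\,dz$.*

*Proof.* We may assume that $\mathcal U$ is open and that $\Psi$ is the map of a program of duration $T$. We use one auxiliary player with log-odds $z$, called the *reservoir*, and four teams of $n$ auxiliary players each.

All members of a team will have the same payoff difference, so their log-odds differ by constant offsets. Let $P,Q,y_1,y_2$ be the log-odds of the first members of the four teams, and let $P_l,Q_l,y_{1l},y_{2l}$ be those of the $l$-th members. The variable $\xi$ consists of $(P,Q)$ and all the offsets.

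*The clock.* Give the first two teams the payoff differences
$$\dot P=\frac\lambda n\sum_l\sigma(Q_l),\qquad\dot Q=-\frac\lambda n\sum_l\sigma(P_l).$$
Their contributions to (HG) cancel. For fixed offsets, this is a planar Hamiltonian system whose Hamiltonian is strictly convex and coercive. Its nonstationary orbits are therefore periodic, with least period depending continuously on $\xi$.

Let $\xi_0$ have zero offsets and $(P,Q)=(1,0)$. Its orbit does not depend on $n$. Choose $\lambda>0$ so that $\tau(\xi_0)=T$. Along this orbit, the map $t\mapsto(\sigma(P),\sigma(Q))$ is injective on $\mathbb R/T\mathbb Z$.

*Polynomial approximation.* Multiply the program by a cutoff in $t$ that vanishes near its discontinuities and endpoints. This makes it continuous and $T$-periodic. Next, approximate $w$ and the coefficients of the affine functions $g_k$ by polynomials in
$$\sigma(P(t)),\quad\sigma(Q(t)),\quad\sigma(y_1),\quad\sigma(y_2),$$
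omitting $\sigma(y_k)$ from $g_k$. By the Weierstrass theorem, this can be done uniformly in $t$, with any finite number of $y$-derivatives, on compact sets. By continuous dependence for differential equations, both steps can be performed so that the map stays in $\mathcal U$.

Take $n$ at least as large as all the degrees. In every monomial, replace an $l$-th power of a team's variable by the product of the variables $\sigma(\cdot)$ of $l$ distinct members of that team. This produces multi-affine functions $\hat w$ and $\hat g_k$, which agree with the polynomials when the offsets vanish.

*The game.* Define the remaining payoffs by
$$v=\sigma(z)\hat w,\qquad\dot y_{kl}=\sigma(z)\hat g_k,\qquad\dot z=-\omega(x,\hat w)-\sum_{k,l}\hat g_k\,\sigma(y_{kl}). \tag{C.3}$$
The function $\hat w$ does not involve $x$, and $\hat g_k$ does not involve the team of $y_k$. Neither involves $z$. So each payoff field is multi-affine and independent of its owner's strategy, and (C.3) defines a finite game. Moreover,
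$$\omega(x,v)+\sum_{k,l}\sigma(y_{kl})\,\dot y_{kl}+\sigma(z)\,\dot z=0 .$$
Hence the game is a harmonic extension, and claim 1 holds with $E=e(z)+\sum_{k,l}e(y_{kl})$.

For each $\xi$ near $\xi_0$, evaluating $\hat w$ and $\hat g_k$ along the orbit of $\xi$ gives a program of duration $\tau(\xi)$. Its map lies in $\mathcal U$ for $\xi$ in a small neighborhood $\Xi$ of $\xi_0$. This also gives claim 2.

Since $\dot z$ is bounded, $1-\sigma(z(t))=O(e^{-z(0)})$ throughout one period. Comparing (C.3) with (C.1) by Gronwall's inequality proves claim 3.

For claim 4, note that in both systems the control of $x$ is independent of $x$, and $\dot y_k$ is independent of $y_k$. In (C.3), $\dot z$ is also independent of $z$. Fact A.1 therefore applies. ∎

We will use the following consequence of claim 2. Suppose that the orbit of $(\xi,p,z)$, with $\xi\in\Xi$, converges to its initial state along times $t_n\to\pm\infty$. Then $t_n=k_n\tau(\xi)+o(1)$ for integers $k_n\to\pm\infty$, so $F_\xi^{k_n}(p,z)\to(p,z)$. To disprove recurrence of the flow, it thus suffices to disprove it for $F_\xi$.

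## Appendix D. Proofs on recurrence

### D.1. From loops to pointwise identities

The next lemma is a smooth version of the storage function construction of [23].

**Lemma D.1.** *Let $f$ be a linear combination of $j$ and $\omega$. If $\int f\,dt\ge0$ along every loop, there is a smooth function $S$ on $\mathcal X^\circ$ such that*
$$f(x,v)\ge dS(x)\,R(x,v)\qquad\text{for all }x,v .$$
*If the integral vanishes along every loop, equality holds.*

*Proof.* By (R1), $f(x,0)=0$. Define the one-form $\vartheta=D_vf(x,0)\,G(x)^{-1}dx$.

Let $\gamma\colon[0,1]\to\mathcal X^\circ$ be piecewise smooth. By the implicit function theorem and compactness, for small $\varepsilon$ the slow path $\gamma(\varepsilon t)$ is produced by a control $\varepsilon G^{-1}\gamma'(\varepsilon t)+O(\varepsilon^2)$. Along this path, $\int f\,dt\to\int_\gamma\vartheta$ as $\varepsilon\to0$.

Traversing a closed path through $x^\circ$ in both directions gives $\oint\vartheta=0$. Thus $\vartheta=dS$ for a smooth $S$.

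Given $(x,v)$, move slowly from $x^\circ$ to $x$, apply $v$ for time $\delta$ to reach a point $x_\delta$, and return slowly to $x^\circ$. Letting $\varepsilon\to0$ gives
$$S(x)-S(x_\delta)+\int_0^\delta f\,dt\ge0,$$
with equality under the second hypothesis. Divide by $\delta$ and let $\delta\downarrow0$. ∎

### D.2. Obstructions to recurrence

In the next three lemmas, we assume that the profile is completely $\mu$-recurrent.

**Lemma D.2.** *If $S$ is smooth and $\Delta=\omega-dS\,R$ does not change sign, then $\Delta\equiv0$.*

*Proof.* Suppose that $\Delta(x^*,v^*)\ne0$. Add one auxiliary player, and set
$$v=2\sigma(z)v^*,\qquad\dot z=-2\omega(x,v^*).$$
This is a harmonic extension, in which
$$\frac{d}{dt}\big[S(x)+e(z)\big]=-\Delta\big(x,2\sigma(z)v^*\big).$$
So $S+e$ is monotone along all orbits, and strictly monotone near $(x^*,\sigma^{-1}(1/2))$. No point of that neighborhood is recurrent, a contradiction. ∎

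**Lemma D.3.** *Every loop satisfies $JW\le0$. If $\omega=dS\,R$ for some smooth $S$, then every loop has $J=0$.*

*Proof.* Suppose first that a loop has $J<0$, and that either $W<0$ or $\omega=dS\,R$. The map of Lemma C.2 is then a contraction near $p^\circ$. Choose small closed balls $B'\subset\operatorname{int}B$ around $p^\circ$ with $\Psi(B)\subset\operatorname{int}B'$. In the first case, we also arrange that $W_\Psi<0$ on $B$.

Apply Lemma C.3 with $K=B$ and $\mathcal U$ small. There is $z_0$ such that $p'\in B'$ and $z'>0$ whenever $\xi\in\Xi$, $p\in B$ and $z\ge z_0$. In the first case, we may also assume that $E'\ge E$ for these points. In the second, $E+S(x)$ is a constant of motion.

The function $E-z$ is bounded on $\Xi\times B\times[0,\infty)$, and in the second case $S$ is bounded on $B$. Thus, as long as an orbit stays in $B\times[z_0,\infty)$, its next value of $z$ is at least the initial value minus a fixed constant. By induction, for large $z_1$, all forward iterates of $B\times[z_1,\infty)$ lie in $B'\times[z_0,\infty)$.

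The open set $U=(\operatorname{int}B\setminus B')\times(z_1,\infty)$ therefore satisfies $F_\xi^k(U)\cap U=\emptyset$ for all $k\ge1$, and hence for all $k\ne0$. No point of $\Xi\times U$ is recurrent in either direction of time. This is a contradiction.

Now suppose that $J>0$, and that either $W>0$ or $\omega=dS\,R$. The maps $\tilde R_i(x_i,v_i)=-R_i(x_i,-v_i)$ are learning rules. For these rules, the control $-v(T-t)$ is a loop with expansion $-J$ and work $-W$. The identity $\omega=dS\,R$, if it holds, passes to $\tilde R$.

The construction above gives a harmonic extension $\Gamma$ with an open set of states that are not recurrent under $\tilde R$ in either direction of time. The dynamics of $R$ in the harmonic extension $-\Gamma$ are the time reversal of these dynamics. This is again a contradiction. ∎

If the rules preserve a volume under all payoffs, sinks cannot exist. In that case we trap orbits inside an invariant torus.

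**Lemma D.4.** *If $\operatorname{div}_x(\rho R)\equiv0$ for some smooth $\rho>0$, then no loop has $W<0$.*

*Proof.* Suppose that a loop has $W<0$. Since $j=-d\log\rho\,R$, it has $J=0$. Lemma C.2 gives an attainable map $\Psi$ with $\Psi(p^\circ)=p^\circ$, $D\Psi(p^\circ)=I$ and $W_\Psi(p^\circ)=W$.

Differentiating the hypothesis at $v=0$ shows that the projections of the fields $X_\alpha$ preserve $\rho\,dx\,dy$. Consequently, every field on $M$ that preserves this volume is the projection of an admissible field.

*Step 1: A twist map with negative work.* In the coordinates $\zeta=(x-x^\circ,\rho(x)y_1,y_2)$, the volume $\rho\,dx\,dy$ is Lebesgue measure.

Fix an embedded torus $\mathbb T^{D-1}\subset\mathbb R^D$. After reparametrizing the normal coordinate, it has a collar $\mathbb T^{D-1}\times[-2r_0,2r_0]$ in which Lebesgue measure is $d\theta\,dr$. Let $B_0$ be a closed ball centered at $0$ that contains the collar in its interior. Set
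$$L=\chi(r)\,\Omega(r)\cdot\partial_\theta,\qquad\Omega(r)=(r,r^2,\dots,r^{D-1}),$$
where $\chi$ is a cutoff supported in $(-2r_0,2r_0)$ and equal to $1$ on $[-r_0,r_0]$. Extended by zero, $L$ is divergence-free. On the smaller collar $|r|\le r_0$, its time-one map $\Lambda$ is as in Fact A.3.

For small $\delta$, the field $\delta L(\zeta/\delta)$ is the projection of an admissible field. Its time-one map $\Lambda_\delta$ is attainable and has work $O(\delta)$. In the coordinates $\zeta/\delta$, the attainable map $\Psi\circ\Lambda_\delta$ converges to $\Lambda$ in $C^\infty(B_0)$ as $\delta\to0$, because $D\Psi(p^\circ)=I$. Its work converges uniformly to $W$.

Fix a small $\delta$, and apply Lemma C.3 to this map with $K=\delta B_0$. Choose $\mathcal U$ so that every $\Psi_\xi$, after rescaling, is as close to $\Lambda$ as Fact A.3 requires, and so that $W_\xi\le W/2$ on $K$.

*Step 2: An invariant region.* Fix $\xi\in\Xi$. An embedded torus in the smaller collar, homotopic to $\mathbb T^{D-1}\times\{0\}$, encloses a region in $K$. This region contains the core enclosed by the larger collar, on which $\Lambda$ is the identity. For $\Psi_\xi$ close to $\Lambda$, the region therefore overlaps its image. The two also have the same volume.

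If the torus were disjoint from its image, one region would strictly contain the other, which is impossible. So Fact A.3 provides an invariant $C^1$ torus. It bounds a compact region $\mathcal T\subset K$ of positive volume with $\Psi_\xi(\mathcal T)=\mathcal T$.

*Step 3: A set of positive measure escapes.* For large positive $z$, use $(p,E)$ as coordinates. There $E=z+O(1)$, and the $F_\xi$-invariant measure $\nu=\rho\,dx\,dy\,dz$ is comparable to $dp\,dE$. Put $a=|W|/4$. For large $s$, define
$$A=\mathcal T\times[s,\infty),\qquad A_0=\mathcal T\times[s,s+a),\qquad N=A\setminus F_\xi^{-1}(A).$$
By (C.2), $F_\xi$ increases $E$ by at least $a$ on $A$. A point of $A$ can therefore belong to $N$ only if $\Psi_\xi(p)$ is within $O(e^{-E})$ of $\partial\mathcal T$. Since $\partial\mathcal T$ is $C^1$, it follows that $\nu(N)=O(e^{-s})$. On the other hand, $\nu(A_0)$ is bounded below independently of $s$. Fix $s$ with $\nu(N)<\nu(A_0)$.

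Let $N_k$ be the set of points of $A_0$ whose orbit first leaves $A$ at step $k+1$, for $k\ge0$. Then $F_\xi^k(N_k)\subset N$.

These images are pairwise disjoint. Indeed, suppose that $F_\xi^k\eta=F_\xi^l\eta'$ with $\eta\in N_k$, $\eta'\in N_l$ and $k>l$. Then $\eta'=F_\xi^{k-l}\eta$ has $E\ge s+a$, which contradicts $\eta'\in A_0$. Hence
$$\sum_k\nu(N_k)\le\nu(N)<\nu(A_0).$$

A set of positive measure thus stays in $A$ forever. On this set $E\to\infty$, so its points are not recurrent. The set of non-recurrent states of the flow is Borel, and its section over each $\xi\in\Xi$ has positive measure. Fubini's theorem gives a contradiction. ∎

### D.3. Proof of Theorem 2

**(b) ⇒ (c).** Under (Sub), the Gibbs density is integrable by Proposition 2. By Proposition 1, auxiliary players satisfy (Gibbs) with the same $\beta$ and with integrable densities. Apply Theorem 1 to the enlarged set of players.

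**(c) ⇒ (a).** This is Fact A.1.

**(a) ⇒ (b).** We claim that there is $\beta>0$ such that
$$J+\beta W=0\qquad\text{for every loop}. \tag{D.1}$$

Suppose first that $W$ does not take both signs. Lemma D.1, applied to $\omega$ or $-\omega$, gives a smooth $S$ for which $\omega-dS\,R$ does not change sign. By Lemma D.2, $\omega=dS\,R$, so all loops have $W=0$. By Lemma D.3, they also have $J=0$. Thus (D.1) holds with $\beta=1$.

Otherwise, take any two loops with $W_+>0>W_-$. By Lemma D.3 and concatenation, $JW\le0$ on all nonnegative integer combinations of $(J_+,W_+)$ and $(J_-,W_-)$. By homogeneity and continuity, the same holds on the segment joining these two points.

The coordinate $W$ changes sign at an interior point of this segment, so $J$ must vanish at that point. Therefore
$$J_+/W_+=J_-/W_-=:-\beta,\qquad\beta\ge0 .$$
Since the pair was arbitrary, $J=-\beta W$ for every loop with $W\neq0$. Concatenating with a loop of nonzero work extends this identity to loops with $W=0$.

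If $\beta=0$, Lemma D.1 gives $j=dS\,R$, that is, $\operatorname{div}_x(e^{-S}R)=0$. This contradicts Lemma D.4, because $W_-<0$. The claim follows.

Now apply Lemma D.1 to $j+\beta\omega$, obtaining $j+\beta\omega=dS\,R$. With $\rho=e^{-S}$, this reads
$$\operatorname{div}_x(\rho R)=-\beta\rho\,\omega .$$
Set $v_{-i}=0$ and $x_{-i}=x^\circ_{-i}$. By (R1), only the terms of player $i$ remain. They give (Gibbs) with $\rho_i=\rho(\,\cdot\,;x^\circ_{-i})$. ∎

**Remark D.1.** The rule of Example 1 has a loop with $W>0$, obtained by reversing $\gamma$. By (Gibbs), this loop has $J=-W<0$.

Lemmas C.2 and C.3 then give a harmonic extension and a ball $B$ with the following property. For $p\in B$ and $z\ge z_0$, the map $F_\xi$ keeps $p$ in $B$, keeps $z$ positive, and lowers $E$ by at least a fixed positive amount. Orbits starting at arbitrarily large $z$ thus enter the compact set $\{\xi\}\times B\times[0,z_0]$.

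This game has no continuous constant of motion with compact sublevel sets, although it is Poincaré recurrent by Theorem 2. ◇

### D.4. Proof of Theorem 3

The implication (b) ⇒ (a) follows from Proposition 1, Theorem 1 and Fact A.1.

Conversely, assume (a). Fix $R\in\mathcal R$ and a point $q$ of its open simplex. Let two players use $R$, with weights $q$ and $2q$. This profile is completely recurrent for these weights. Theorem 2 therefore gives $\beta>0$ and densities $\rho_1,\rho_2$ with
$$\operatorname{div}_xR+d\log\rho_k\,R=-k\beta\langle v,x-q\rangle,\qquad k=1,2 .$$
Subtracting, we find that $E_q=\beta^{-1}\log(\rho_1/\rho_2)$ satisfies
$$dE_q(x)\,R(x,v)=\langle v,x-q\rangle . \tag{D.2}$$
Such a function exists for every interior $q$.

Fix $q$, and choose interior points $q^l$ such that the vectors $q^l-q$ form a basis of $\mathcal Z$. Define $y\colon\mathcal X^\circ\to\mathcal V$ by
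$$\langle y,q^l-q\rangle=E_q-E_{q^l}.$$
By (D.2), $Dy(x)\,R(x,v)=v$ for all $v$. Hence $Dy$ is invertible, and $R(x,v)=Dy(x)^{-1}v=G(x)v$.

Equation (D.2) now reads $dE_q=\langle dy,x-q\rangle$. So the function
$$h=\langle y,x-q\rangle-E_q$$
satisfies $\nabla h=y$. Its Hessian is $G^{-1}$, which is positive-definite by (R1).

Finally, under a constant payoff vector $v$, we have $y(x(t))=y(x(0))+tv$ for all $t\in\mathbb R$, by (R2). Thus $\nabla h$ is onto, and $R$ is an FTRL rule. ∎
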